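\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Necessary and Sufficient Conditions for Linear Duality with Continuous Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bludov recently showed that complementary slackness survives continuous
perturbations of a linear program, provided that the constraint vectors lie in
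an open halfspace and the perturbations are functions on a hyperplane obeying
sublinear bounds. His theorem contains Scarf's core existence theorem.

We determine exactly which bounds on the perturbations guarantee this
conclusion. For bounds on growth rates, which may depend on the direction and
may be infinite, the answer is a rank condition. It gives an explicit sharp
threshold for linear growth. For pointwise bounds, the answer is the absence of
an escape path in an explicit open set. This criterion also applies to
perturbations depending on all variables, without the halfspace assumption.
Both criteria are necessary and sufficient for Scarf-type feasibility as well.
The path criterion treats one generic objective, or all objectives at once. For
one degenerate objective the question is algorithmically undecidable. As an
application, we find the exact growth threshold for fractional cores of
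cooperative games with payoff-dependent claims.
\end{abstract}

\section{Introduction}

Linear duality and Scarf's theorem on the core~\cite{Scarf} both produce a
feasible point whose active constraints balance a given vector. A theorem of
Bludov~\cite{Bludov} puts them in a common setting. We start by stating linear
duality and Bludov's theorem.

Throughout, $A$ is a real $m\times n$ matrix whose rows $a_1,\dots,a_m$ span
$\R^n$, and $b\in\R^m$. For $S\subseteq[m]=\{1,\dots,m\}$, the submatrix with
rows in $S$ is $A_S$, and $\cone(A_S)$ and $\conv(A_S)$ are the cone and the
convex hull of these rows. We call $A_S$ \emph{pointed} if
$0\notin\conv(A_S)$, that is, if $A_Sd>0$ for some $d$. A \emph{basis} is a set
$B\subseteq[m]$ with $A_B$ invertible, and a \emph{target} is a vector
$c\in\cone(A)$. Inequalities between vectors, strict or not, and maxima and
minima of vectors are taken in each coordinate.

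\begin{theorem}[Linear duality]\label{thm:LP}
If $Ax\geq b$ is feasible and $c\in\cone(A)$, then $\langle c,x\rangle$ attains
its minimum subject to $Ax\geq b$. A feasible point $x$ is a minimizer if and
only if $c\in\cone\{a_i:\langle a_i,x\rangle=b_i\}$.
\end{theorem}

A \emph{perturbation} is a continuous map $r:H\to\R^m$. It defines the system
\begin{equation}\label{eq:system}
 Ax\geq b+r(\pi x),
\end{equation}
where the subspace $H$ and the orthogonal projection $\pi:\R^n\to H$ are of one
of two kinds.
\begin{itemize}
\item In the \emph{graph model}, $n\geq2$ and $H=h^\perp$ for a unit vector $h$
with $Ah>0$. This is the setting of~\cite{Bludov}. It forces $A$ to be pointed.
\item In the \emph{free model}, $H=\R^n$ and $\pi$ is the identity. The
constraints in \eqref{eq:system} are then arbitrary continuous inequalities.
\end{itemize}
Our results hold in both models unless one is specified.

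\begin{definition}[Complementary points and the Scarf property]
Fix a target $c$. For a point $x$ satisfying \eqref{eq:system}, let $I(x)$ be
the set of \emph{active} indices, those for which equality holds. We call $x$ a
\emph{complementary point} if $c\in\cone(A_{I(x)})$, and we call $r$
\emph{solvable} if such a point exists.

Put $E_i=\{x:\langle a_i,x\rangle\leq b_i+r_i(\pi x)\}$. We say that $r$ has
the \emph{Scarf property} if the following holds for every continuous
$g:H\to\R$. If the set $D=\{x:\langle c,x\rangle\leq g(\pi x)\}$ contains
$\bigcap_{i\in S}E_i$ whenever $|S|\leq n$ and $c\in\cone(A_S)$, then $D$
contains a point satisfying \eqref{eq:system}.
\end{definition}

By Carath\'eodory's theorem, at a complementary point one can write
$c=\sum_i\lambda_ia_i$ with $\lambda\geq0$ supported on at most $n$ active
indices.

\begin{theorem}[Bludov {\cite[Theorem~3]{Bludov}}]\label{thm:Bludov}
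In the graph model, let $J\subseteq[m]$ satisfy $\cone(A_J)=\cone(A)$. Suppose
that $\max\{r_i(y),0\}=o(\|y\|)$ for all $i$ and $r_j(y)=o(\|y\|)$ for
$j\in J$. Then, for every $b$ and every target, $r$ is solvable and has the
Scarf property.
\end{theorem}

The theorem in~\cite{Bludov} also includes a Lagrangian lower bound. Its proof
uses no growth hypothesis and works in both models, so we do not return to it.

The proof of Theorem~\ref{thm:Bludov} follows Shapley's covering
approach~\cite{Shapley}, with the homotopy invariants of covers developed by
Musin~\cite{Musin} and Bludov~\cite{BludovBalanced}. Bludov and
Musin~\cite{BludovMusin} use the same invariants to give a sufficient condition
for a generalized game to have a nonempty fractional core. In complementarity
theory, sufficient conditions are usually obtained by
continuation~\cite{LeraySchauder,Eaves}, often with a condition on a recession
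problem, as in~\cite{GowdaSossa}. For a single game, nonemptiness of the core
was characterized by Predtetchinski and Herings~\cite{PH}.

Here we ask which upper and lower bounds on $r$ force solvability, and we give
conditions that are both necessary and sufficient. We treat pointwise bounds
first and then deduce the exact form of Theorem~\ref{thm:Bludov}.

\begin{definition}[Corridors]
A \emph{corridor} is a pair of continuous maps $L:H\to[-\infty,\infty)^m$ and
$U:H\to(-\infty,\infty]^m$ with $L<U$. A perturbation $r$ is \emph{admissible}
if $L<r<U$ on $H$. Given a target $c$, put
\[
\begin{gathered}
 T(x)=\{i\in[m]:\langle a_i,x\rangle<b_i+U_i(\pi x)\},\\
 \widehat W=\{x\in\R^n:Ax>b+L(\pi x),\ c\in\cone(A_{T(x)})\},
 \qquad W=\pi(\widehat W).
\end{gathered}
\]
\end{definition}

The sets $\widehat W$ and $W$ are open, because $T(x)\subseteq T(x')$ for all
$x'$ near $x$. Every complementary point $x$ of an admissible perturbation lies
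in $\widehat W$ and has $I(x)\subseteq T(x)$. The set $\widehat W$ is an
analogue of the set of weakly optimal solutions of an interval linear program;
see~\cite{RHG}.

A target $c$ is \emph{generic} if $c\notin\cone(A_S)$ whenever $|S|<n$. For
generic $c$ and feasible $Ax\geq\beta$, the minimizer of $\langle c,x\rangle$
subject to $Ax\geq\beta$ is unique (Lemma~\ref{lem:LPmap}). We denote it by
$X(\beta)$.

\begin{definition}[Escape paths]
Let $L<0<U$, let $Ax\geq b$ be feasible, and let $c$ be generic. An
\emph{escape path} is a continuous map $\gamma:[0,\infty)\to W$ with
$\gamma(0)=\pi X(b)$ such that either $\|\gamma(t)\|\to\infty$ as $t\to\infty$,
or $\gamma$ passes through a point $\pi x$ with $x\in\widehat W$ and $A_{T(x)}$
not pointed.
\end{definition}

The second alternative is impossible if $A$ is pointed, and in particular in
the graph model.

\begin{theorem}[Escape criterion]\label{thm:escape}
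Let $L<0<U$ and let $Ax\geq b$ be feasible. For a generic target, the following
are equivalent.
\begin{enumerate}
\item Every admissible perturbation is solvable.
\item Every admissible perturbation has the Scarf property.
\item There is no escape path.
\end{enumerate}
Moreover, each of the assertions 1 and 2 holds for all targets if and only if
no generic target has an escape path.
\end{theorem}

Both $W$ and $X(b)$ depend on $c$ only through the family
$\{S:c\in\cone(A_S)\}$, so the last condition involves finitely many tests.

We turn to asymptotic bounds. Let $\ell$ and $u$ be arbitrary maps from the
unit sphere of $H$ to $[-\infty,0]^m$ and $[0,\infty]^m$, respectively. No
continuity is required. A perturbation $r$ has \emph{growth $(\ell,u)$} if
\[
 \ell_i(\omega)\leq\liminf_{k\to\infty}\frac{r_i(y_k)}{\|y_k\|}
 \leq\limsup_{k\to\infty}\frac{r_i(y_k)}{\|y_k\|}\leq u_i(\omega)
 \qquad(i\in[m])
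\]
whenever $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to\omega$.

\begin{theorem}[Exact growth condition]\label{thm:growth}
Let $A$ be pointed. The following are equivalent.
\begin{enumerate}
\item For every $b$ and every target, every perturbation with growth $(\ell,u)$
is solvable.
\item For every $b$ and every target, every perturbation with growth $(\ell,u)$
has the Scarf property.
\item \emph{Rank condition.} If $\|\pi x\|=1$ and $Ax\geq\ell(\pi x)$, then the
rows $a_i$ with $\langle a_i,x\rangle\leq u_i(\pi x)$ do not span $\R^n$.
\end{enumerate}
\end{theorem}

Pointedness cannot be omitted here, since otherwise $Ax\geq\one$ is infeasible.

To recover Theorem~\ref{thm:Bludov}, take $u=0$, $\ell_j=0$ for $j\in J$, and
$\ell_i=-\infty$ for $i\notin J$. Then $Ax\geq\ell(\pi x)$ implies $Ax\geq0$,
so the rows in the rank condition lie in $x^\perp$. The same argument applies
in the free model, where it uses the upper bounds only in directions $x$ with
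$Ax\geq0$. In all other directions the perturbations may grow arbitrarily fast.
Sublinear growth can also be replaced by linear growth, up to an explicit
constant.

\begin{corollary}[Sharp linear growth]\label{cor:sharp}
Let $A$ be pointed, let $\cone(A_J)=\cone(A)$, and let $|\cdot|$ be a norm on
$H$. With $B$ ranging over all bases, put
\[
 \kappa^*=\min_{|\pi x|=1}\ \min_B\
 \max\Bigl\{\max_{i\in B}\langle a_i,x\rangle,\
            \max_{j\in J}\langle -a_j,x\rangle\Bigr\}.
\]
Then $\kappa^*>0$. For $\kappa\geq0$, consider the perturbations with
\[
 \limsup_{|y|\to\infty}\frac{r_i(y)}{|y|}\leq\kappa\quad(i\in[m]),\qquad
 \liminf_{|y|\to\infty}\frac{r_j(y)}{|y|}\geq-\kappa\quad(j\in J).
\]
The conclusion of Theorem~\ref{thm:Bludov} holds for all of them if and only if
$\kappa<\kappa^*$.
\end{corollary}

Theorem~\ref{thm:Bludov} is the case $\kappa=0$ in the graph model.

If the corridor does not contain the zero perturbation, there is no
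distinguished starting point for a path. For pointed $A$ a homotopy class still
gives a complete answer.

\begin{theorem}[Arbitrary corridors]\label{thm:homotopy}
Let $A$ be pointed, $c$ generic, $(L,U)$ any corridor, and $r^0$ any admissible
perturbation. Every admissible perturbation is solvable if and only if
$W\neq H$ and the map
\[
 H\setminus W\to H\setminus\{0\},\qquad y\mapsto y-\pi X\bigl(b+r^0(y)\bigr),
\]
is not homotopic to a constant.
\end{theorem}

Theorem~\ref{thm:escape} does not characterize solvability for one nongeneric
target. The next result shows that no effective criterion can do so.

\begin{theorem}[Generic and degenerate targets]\label{thm:decide}
Work in the free model, with rational $A,b,c$ and feasible $Ax\geq b$. Let
$L<0<U$ be finite and semialgebraic, given by formulas with rational
coefficients. Consider the question whether every admissible perturbation is
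solvable.
\begin{enumerate}
\item The question is decidable for a generic target, and also for all targets
at once.
\item It is undecidable for the $12\times12$ identity matrix $A$, $b=0$, and
$c=e_1+e_2+e_3$.
\end{enumerate}
\end{theorem}

Our sufficiency proofs are continuation arguments of the classical kind. The
main work is in the converse statements. Their closest predecessors concern
robust zeros of systems of \emph{equations}: well groups~\cite{EMP,CPS}, and
the extendability criterion of Franek and Kr\v{c}\'al~\cite[Lemma~3.3]{FK}, on
which Theorem~\ref{thm:homotopy} is modeled. Part~2 of
Theorem~\ref{thm:decide} adapts their reduction from the extension problem. For
equations one may change the value of the map freely within a ball. In our
problem one may change only the right-hand sides, and the values that
$X(b+r(y))$ can take at a given $y$ need not form a convex set.
Lemmas~\ref{lem:flat} and~\ref{lem:realize} overcome this difficulty.

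Section~\ref{sec:prelim} collects the tools. Theorem~\ref{thm:escape} is proved
in Section~\ref{sec:escape}, Theorem~\ref{thm:growth} and its corollary in
Section~\ref{sec:growth}, and Theorems~\ref{thm:homotopy}
and~\ref{thm:decide} in Section~\ref{sec:other}. Section~\ref{sec:games} gives
the application to games, and Section~\ref{sec:conclusion} contains closing
comments.

\section{Topological preliminaries}\label{sec:prelim}

We use two standard facts.

\emph{Homotopy invariance of the degree}~\cite{LeraySchauder}. Let $O$ be a
bounded relatively open subset of $H\times[0,1]$, with slices $O_t$. If a
continuous map $F:\overline O\to H$ has no zeros in $\overline O\setminus O$,
then $\deg(F(\cdot,t),O_t,0)$ does not depend on $t$.

\emph{Borsuk's homotopy extension theorem}~\cite[Chapter~IV]{Hu}. Let $N$ be a
closed subset of a metric space $Y$, and let $Z$ be a sphere or
$\R^d\setminus\{0\}$. If one of two homotopic maps $N\to Z$ extends to a map
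$Y\to Z$, then so does the other.

\begin{lemma}[Selection]\label{lem:select}
Let $Y$ be a metric space and let $G\subseteq Y\times\R^k$ be open, with
nonempty convex fibers over all points of $Y$. Then $G$ contains the graph of a
continuous map $Y\to\R^k$.
\end{lemma}

\begin{proof}
Near each point of $Y$ some constant map has its graph in $G$. Combine these
maps by a partition of unity.
\end{proof}

\begin{lemma}[Pushing a point]\label{lem:push}
Let $W\subseteq H$ be open and let $\gamma:[0,\infty)\to W$ be continuous.
\begin{enumerate}
\item For every $t$ there is a homeomorphism $\phi$ of $H$ with
$\phi(\gamma(t))=\gamma(0)$ that is the identity outside a compact subset
of~$W$.
\item If $\|\gamma(t)\|\to\infty$, there is a continuous map
$\phi:H\to H\setminus\{\gamma(0)\}$ that is the identity outside a set
$K\subseteq W$ closed in~$H$.
\end{enumerate}
\end{lemma}

\begin{proof}
An interior point of a closed ball can be sent to any other interior point by a
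homeomorphism that is the identity outside the ball. Composing such maps along
a finite chain of balls in $W$, centered on the path and of radius at most $1$,
proves the first assertion.

For the second, obtain in this way homeomorphisms $\phi_k$, $k\geq1$, with
$\phi_k(\gamma(k))=\gamma(k-1)$. Each is the identity outside a compact set
$K_k\subseteq W$ lying within distance $1$ of $\gamma([k-1,k])$. A bounded set
meets only finitely many $K_k$. Hence $K=\bigcup_kK_k$ is closed, and the maps
$\Phi_k=\phi_1\circ\dots\circ\phi_k$ are eventually independent of $k$ on each
bounded set. Their limit $\phi$ is continuous and is the identity outside $K$.
It omits $\gamma(0)$, since $\Phi_k^{-1}(\gamma(0))=\gamma(k)$ tends to
infinity.
\end{proof}

Next we express complementary points as zeros of a vector field. For
$\beta\in\R^m$ put
\[
 \tau(\beta)=\max\Bigl(\{0\}\cup
 \bigl\{\langle\eta,\beta\rangle:\eta\geq0,\ \textstyle\sum_i\eta_i=1,\
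 A^T\eta=0\bigr\}\Bigr).
\]
This function is continuous and convex, and it is identically zero if $A$ is
pointed. By Farkas' lemma, $Ax\geq\beta$ is feasible exactly when
$\tau(\beta)=0$. In particular, $Ax\geq\beta-\tau(\beta)\one$ is always
feasible.

\begin{lemma}\label{lem:LPmap}
Let $c$ be generic. For every $\beta\in\R^m$, the function $\langle c,x\rangle$
has a unique minimizer $X(\beta)$ subject to $Ax\geq\beta-\tau(\beta)\one$, and
the active indices at this minimizer contain a basis. The map $X$ is
continuous, and
\begin{equation}\label{eq:shift}
 \tau(\beta+Ad)=\tau(\beta),\qquad X(\beta+Ad)=X(\beta)+d\qquad(d\in\R^n).
\end{equation}
\end{lemma}

\begin{proof}
First let $\tau(\beta)=0$ and take a minimizer. By Theorem~\ref{thm:LP} and
Carath\'eodory's theorem, $c$ is a combination of linearly independent active
rows with positive coefficients. By genericity their indices form a basis $B$.
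Every minimizer must then satisfy $A_Bx=\beta_B$, which gives uniqueness.

Conversely, if $B$ is a basis with $c\in\cone(A_B)$, then $A_B^{-1}\beta_B$ is
the minimizer whenever it is feasible. So $\{\tau=0\}$ is a finite union of
closed sets on each of which $X$ is linear. Since
$X(\beta)=X(\beta-\tau(\beta)\one)$, uniqueness and continuity follow for all
$\beta$. The first identity in \eqref{eq:shift} follows from $A^T\eta=0$, and
the second by translating the feasible set.
\end{proof}

For generic $c$, $y\in H$, $z\in\R^m$ and a perturbation $r$, define
\[
 v(y,z)=y-\pi X(b+z),\qquad v_r(y)=v(y,r(y)).
\]
We say that $y$ \emph{solves} $z$ if the linear system $Ax\geq b+z$ has a
complementary point $x$ with $\pi x=y$. Thus $r$ is solvable if and only if
some $y$ solves $r(y)$, and for admissible $r$ every such $y$ lies in $W$. By
Theorem~\ref{thm:LP},
\begin{equation}\label{eq:solves}
 y\text{ solves }z\quad\Longleftrightarrow\quad
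 \tau(b+z)=0\ \text{ and }\ v(y,z)=0.
\end{equation}

The last lemma of this section reduces our theorems to solvability for generic
targets. Its first two parts are arguments from~\cite[Section~4]{Bludov}.

\begin{lemma}\label{lem:reduce}
Fix $b$ and a perturbation $r$.
\begin{enumerate}
\item If $r$ is solvable for all generic targets, it is solvable for all
targets.
\item If $r$ is solvable for $c$, it has the Scarf property for $c$.
\item If $c\neq0$ and $r$ has the Scarf property for $c$, it is solvable for
$c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The targets for which $r$ is solvable form a union of cones $\cone(A_S)$, which
is closed. Generic targets are dense in the full-dimensional cone $\cone(A)$.
This proves the first part. For the second, a complementary point is feasible
and lies in $\bigcap_{i\in S}E_i$ for some $S$ with $|S|\leq n$ and
$c\in\cone(A_S)$.

For the third, put $\mu_i=1$ in the free model and
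$\mu_i=\langle c,h\rangle/\langle a_i,h\rangle>0$ in the graph model. Let
\[
 q(x)=\min_{S:\,c\in\cone(A_S)}\ \max_{i\in S}\
 \mu_i\bigl(\langle a_i,x\rangle-b_i-r_i(\pi x)\bigr).
\]
In the graph model $q(x+th)=q(x)+t\langle c,h\rangle$. So in both models
$\langle c,x\rangle-q(x)=g(\pi x)$ for a continuous $g$. The corresponding set
$D=\{q\leq0\}$ is the union of the intersections $\bigcap_{i\in S}E_i$ over all
$S$ with $c\in\cone(A_S)$. By the Scarf property one of these intersections
contains a feasible point, and that point is complementary.
\end{proof}

\section{Proof of Theorem~\ref{thm:escape}}\label{sec:escape}

In the next two lemmas $c$ is generic, $(L,U)$ is any corridor, and $r^0$ is
admissible. The first lemma gives a perturbation $\rho$ on $W$ for which
\emph{every} point of $W$ is a solution, while no new solution appears on the
segment from $r^0$ to $\rho$ before its endpoint. Close to that endpoint the
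field $v$ is therefore very small, although the solutions are the same as for
$r^0$. The second lemma shows that such a small field can be modified at will
inside the corridor.

\begin{lemma}[Flattening]\label{lem:flat}
There is a continuous map $\rho:W\to\R^m$ with $L<\rho<U$ such that, for every
$y\in W$,
\begin{enumerate}
\item[(a)] $y$ solves $\rho(y)$;
\item[(b)] for $0\leq\theta<1$, the point $y$ solves
$(1-\theta)r^0(y)+\theta\rho(y)$ if and only if it solves $r^0(y)$.
\end{enumerate}
In the free model, given $y_1\in W$, we may also require that
\begin{enumerate}
\item[(c)] $b_i+\rho_i(y_1)=\langle a_i,y_1\rangle$ for all $i\in T(y_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose a continuous map $\sigma:W\to\widehat W$ with $\pi\sigma(y)=y$.
In the free model it is the identity. In the graph model put
\[
 t_-(y)=\max_i\frac{b_i+L_i(y)-\langle a_i,y\rangle}{\langle a_i,h\rangle},
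 \qquad
 t_0(y)=\max_i\frac{b_i+r^0_i(y)-\langle a_i,y\rangle}{\langle a_i,h\rangle},
\]
so that $-\infty\leq t_-(y)<t_0(y)$. The set $T(y+th)$ shrinks as $t$ grows.
Hence, for $y\in W$, the numbers $t$ with $y+th\in\widehat W$ form a nonempty
open interval with left endpoint $t_-(y)$. Lemma~\ref{lem:select} gives a
continuous function $t(y)<t_0(y)$ such that
$\sigma(y)=y+t(y)h\in\widehat W$. In both models put $w(y)=A\sigma(y)-b$, and
note that $w>L$.

For $\delta>0$ define finite continuous functions
\[
 U_i^\delta=r_i^0+\Bigl(\delta+\frac1{U_i-r_i^0}\Bigr)^{-1},
\]
where $1/\infty=0$. Then $r^0<U^\delta<U$, and $U^\delta$ increases to $U$ as
$\delta$ decreases to $0$. The set of pairs $(y,\delta)\in W\times(0,\infty)$
with
\begin{equation}\label{eq:delta}
 c\in\cone\{a_i:w_i(y)<U_i^\delta(y)\}
\end{equation}
is open. Its fibers are nonempty intervals with left endpoint $0$, because for
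small $\delta$ the index set in \eqref{eq:delta} equals $T(\sigma(y))$. Choose
a continuous function $\delta(y)$ satisfying \eqref{eq:delta}, and set
\[
 \rho(y)=\min\{w(y),U^{\delta(y)}(y)\}.
\]
Then $L<\rho<U$. The point $\sigma(y)$ satisfies $Ax\geq b+\rho(y)$, with
equality for every index occurring in \eqref{eq:delta}. This proves (a).
Multiplying $\delta(\cdot)$ by a small positive constant gives (c) as well.

To prove (b), fix $y$ and consider the slack vectors at $\sigma(y)$,
\[
 s^\theta=w-(1-\theta)r^0-\theta\rho=(1-\theta)s^0+\theta(w-\rho).
\]
We have $w-\rho\geq0$. If $s_i^0\leq0$, then $w_i\leq r^0_i<U_i^{\delta(y)}$,
so $w_i=\rho_i$. Consequently, for $0\leq\theta<1$,
\begin{equation}\label{eq:signs}
 s_i^0\leq0\ \Longrightarrow\ s_i^\theta=(1-\theta)s_i^0,\qquad
 s_i^0>0\ \Longrightarrow\ s_i^\theta>0.
\end{equation}
In the free model this shows that neither the feasibility of $y$ nor its active
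set depends on $\theta$, and (b) follows.

In the graph model, exactly one feasible point of the line $y+\R h$ has a
nonempty active set. Since $c\neq0$, no other point of the line can be
complementary. Its active indices are those minimizing
$s_i^\theta/\langle a_i,h\rangle$. As $t(y)<t_0(y)$, some $s_i^0$ is negative.
So by \eqref{eq:signs} the minimizing indices do not depend on $\theta$, and
(b) follows again.
\end{proof}

\begin{lemma}[Realization]\label{lem:realize}
Let $\rho$ be as in Lemma~\ref{lem:flat}, and let $K\subseteq W$ be closed in
$H$. There are continuous functions $\varepsilon:W\to(0,\infty)$ and
$\theta:H\to[0,1)$, the latter with support in $W$, such that the admissible
perturbation
\[
 r^1=r^0+\theta(\rho-r^0)\qquad(r^1=r^0\text{ outside }W)
\]
satisfies $\|r^1-\rho\|_\infty\leq\varepsilon$ on $K$ and has the following
property. Let $z:H\to\R^m$ and $f:H\to H$ be continuous, with
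\[
 z=r^1\ \text{ and }\ f=v_{r^1}\ \text{ on }H\setminus K,\qquad
 \|z-\rho\|_\infty\leq\varepsilon\ \text{ on }K.
\]
Then there is an admissible $r$ such that $v_r$ has the same zeros as $f$ and
$\tau(b+r)=\tau(b+z)$ on $H$.
\end{lemma}

\begin{proof}
For $y,p\in H$ and $\zeta\in\R^m$ put
\[
 R(y,\zeta,p)=\zeta+A\bigl(v(y,\zeta)-p\bigr).
\]
Since $v(y,\zeta)-p\in H$, the identities \eqref{eq:shift} give
\begin{equation}\label{eq:R}
 v\bigl(y,R(y,\zeta,p)\bigr)=p,\qquad
 \tau\bigl(b+R(y,\zeta,p)\bigr)=\tau(b+\zeta).
\end{equation}
By (a) and \eqref{eq:solves}, $v(y,\rho(y))=0$ on $W$, so
$R(y,\rho(y),0)=\rho(y)$. Consider the pairs
$(y,\varepsilon)\in W\times(0,\infty)$ such that
\begin{equation}\label{eq:eps}
 L(y)<R(y,\zeta,p)<U(y)\quad\text{whenever}\quad
 \|\zeta-\rho(y)\|_\infty\leq\varepsilon,\ \ \|p\|\leq\varepsilon.
\end{equation}
They form an open set, by continuity and compactness of closed balls, and its
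fibers are nonempty intervals. Lemma~\ref{lem:select} gives a continuous
function $\varepsilon(y)$ satisfying \eqref{eq:eps}.

Next consider the pairs $(y,\theta)\in W\times(0,1)$ such that, for all
$\theta'\in[\theta,1]$, the vector $\zeta=(1-\theta')r^0(y)+\theta'\rho(y)$
satisfies $\|\zeta-\rho(y)\|_\infty<\varepsilon(y)$ and
$\|v(y,\zeta)\|<\varepsilon(y)$. They too form an open set whose fibers are
nonempty intervals. Take a continuous selection and multiply it by a continuous
function $H\to[0,1]$ that equals $1$ on $K$ and has support in $W$. This
defines $\theta$, and
\[
 \|r^1-\rho\|_\infty<\varepsilon,\qquad\|v_{r^1}\|<\varepsilon
 \qquad\text{on }K.
\]

Now let $z$ and $f$ be given. Put $\tilde f=f$ outside $K$ and
$\tilde f=\varepsilon f/\max\{\varepsilon,\|f\|\}$ on $K$. On $\partial K$ we
have $f=v_{r^1}$ by continuity, hence $\tilde f=f$ there. So $\tilde f$ is
continuous, and it has the same zeros as $f$. Define
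\[
 r(y)=R\bigl(y,z(y),\tilde f(y)\bigr).
\]
Outside $K$ we have $r=r^1$, and on $K$ we have $L<r<U$ by \eqref{eq:eps}. Thus
$r$ is admissible. By \eqref{eq:R}, $v_r=\tilde f$ and $\tau(b+r)=\tau(b+z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Generic targets are nonzero. By Lemma~\ref{lem:reduce}, it therefore suffices
to prove that assertions 1 and 3 are equivalent for generic $c$. Put
$y_0=\pi X(b)$. This is the only point that solves $0$, and it lies in $W$.

\medskip\noindent\textbf{Part 1: If there is no escape path, every admissible
$r$ is solvable.}\par\nobreak\smallskip
Let $C$ be the component of $W$ containing $y_0$. It is open, path-connected,
and relatively closed in $W$. For $(y,t)\in H\times[0,1]$ put
$F(y,t)=v(y,tr(y))$, and let
\[
 \Sigma=F^{-1}(0),\qquad
 \Sigma'=\{(y,t)\in\Sigma:y\in C,\ \tau(b+tr(y))=0\}.
\]
Then $(y_0,0)\in\Sigma'$.

The set $\Sigma'$ is closed. Indeed, if $(y,t)$ is a limit of points of
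$\Sigma'$, then $y$ solves $tr(y)$ by \eqref{eq:solves}. Since $tr$ is
admissible, $y\in W\cap\overline C=C$.

The set $\Sigma'$ is also open in $\Sigma$. Let $(y,t)\in\Sigma'$ and let $x$
be the complementary point of $tr$ with $\pi x=y$. As $y\in C$ and there is no
escape path, $A_{T(x)}$ is pointed. Choose $d$ with $A_{T(x)}d>0$. Since
$I(x)\subseteq T(x)$, we get $A(x+\alpha d)>b+tr(y)$ for small $\alpha>0$.
Hence $\tau(b+t'r(y'))=0$ and $y'\in C$ for all $(y',t')$ near $(y,t)$.

We can therefore cover $\Sigma'$ by relatively open balls of $H\times[0,1]$, of
radius at most $1$, whose closures lie in $C\times[0,1]$ and miss
$\Sigma\setminus\Sigma'$. Use finitely many balls for each compact set
$\Sigma'\cap\{k\leq\|y\|\leq k+1\}$, all centered in that set. Then a bounded
set meets only finitely many balls, and the intersection graph of the balls is
locally finite. Fix a ball containing $(y_0,0)$ and consider its component in
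this graph.

If the component is infinite, K\"onig's lemma gives an infinite sequence of
distinct balls, starting with the fixed one, in which consecutive balls
intersect. A polygonal path from $(y_0,0)$ through these balls projects to a
path in $C$ that tends to infinity. This is excluded.

So the component is finite, and the union $O$ of its balls is bounded. A zero
of $F$ in $\overline O$ belongs to $\Sigma'$, hence to a ball of the cover.
That ball meets $O$, so it is contained in $O$. Thus $F$ has no zeros in
$\overline O\setminus O$. The map $F(y,0)=y-y_0$ has degree $1$ on $O_0$. By
homotopy invariance $F$ has a zero $(y,1)\in O$. This zero lies in $\Sigma'$,
so $y$ solves $r(y)$.

\medskip\noindent\textbf{Part 2: An escape path yields an unsolvable admissible
perturbation.}\par\nobreak\smallskip
If the path tends to infinity, take $\phi$ and $K$ from the second assertion of
Lemma~\ref{lem:push}. Otherwise we are in the free model, and the path passes
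through a point $y_1$ with $0\in\conv(A_{T(y_1)})$. In this case take a
homeomorphism $\phi$ with $\phi(y_1)=y_0$ that is the identity outside a
compact set $K\subseteq W$, and enlarge $K$ to a compact neighborhood of $y_1$
in $W$.

Apply Lemmas~\ref{lem:flat} and~\ref{lem:realize} with $r^0=0$, requiring (c)
in the second case. We have $\tau(b)=0$, and $\tau(b+\rho)=0$ on $W$ by (a). By
convexity $\tau(b+r^1)=0$ on $H$. So $v_{r^1}(y)=0$ exactly when $y$ solves
$r^1(y)$, and by (b) this happens only for $y=y_0$. Put
\[
 f=v_{r^1}\circ\phi.
\]
Then $f=v_{r^1}$ outside $K$, and $f^{-1}(0)=\phi^{-1}(y_0)$.

\smallskip\noindent\textit{Case 1: The path tends to infinity.}
Here $f$ has no zeros. Lemma~\ref{lem:realize} with $z=r^1$ gives an admissible
$r$ such that $v_r$ has no zeros. By \eqref{eq:solves}, $r$ is not solvable.

\smallskip\noindent\textit{Case 2: The path passes through $y_1$.}
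Here $y_1$ is the only zero of $f$. Choose a continuous $\chi:H\to[0,1]$ with
$\chi(y_1)=1$ and support in $K$, and put
\[
 z=(1-\chi)r^1+\chi\,(\rho+\varepsilon\one).
\]
Then $z=r^1$ outside $K$ and $\|z-\rho\|_\infty\leq\varepsilon$ on $K$. Take
$\eta\geq0$ supported on $T(y_1)$ with $\sum_i\eta_i=1$ and $A^T\eta=0$.
By~(c),
\[
 \tau(b+z(y_1))\geq\langle\eta,b+\rho(y_1)\rangle+\varepsilon(y_1)
 =\langle\eta,Ay_1\rangle+\varepsilon(y_1)=\varepsilon(y_1)>0.
\]
Lemma~\ref{lem:realize} gives an admissible $r$ such that $v_r$ vanishes only
at $y_1$, while $\tau(b+r(y_1))>0$. By \eqref{eq:solves}, $r$ is not solvable.
\end{proof}

\begin{remark}
Even for pointed $A$, the absence of an escape path is weaker than boundedness
of the component $C$. In the free model let $A$ be the identity, $b=0$ and
$c=\one$. Every open set $G\neq\R^n$ containing $0$ equals $W$ for the corridor
$U_i(x)=-L_i(x)=\|x\|_\infty+\dist(x,\R^n\setminus G)$. A planar open comb with
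a bounded base and teeth of lengths $1,2,3,\dots$ is connected and unbounded,
but contains no path tending to infinity.
\end{remark}

\section{Proof of Theorem~\ref{thm:growth}}\label{sec:growth}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
By Lemma~\ref{lem:reduce}, it suffices to show that the rank condition gives
solvability for generic targets, and that its failure gives an unsolvable
perturbation for some generic target.

\medskip\noindent\textbf{Part 1: Sufficiency of the rank condition.}
\par\nobreak\smallskip
Let $c$ be generic and let $r$ have growth $(\ell,u)$. Since $b+r$ has the same
growth, we may assume $b=0$. Then $v(y,0)=y$, and $\tau=0$ because $A$ is
pointed. If the zeros of the maps $v_{tr}$, $0\leq t\leq1$, lie in a common
ball, then $v_r$ has degree $1$ on a larger ball, and $r$ is solvable.

Otherwise there are $t_k\in[0,1]$ and complementary points $x_k$ of $t_kr$ such
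that $y_k=\pi x_k$ tends to infinity. After passing to a subsequence, one basis
$B$ is active at every $x_k$. Hence
\begin{equation}\label{eq:seq}
 \langle a_i,x_k\rangle\geq\min\{r_i(y_k),0\}\quad(i\in[m]),\qquad
 \langle a_i,x_k\rangle\leq\max\{r_i(y_k),0\}\quad(i\in B).
\end{equation}

We may assume that $x_k/\|y_k\|$ is bounded, keeping \eqref{eq:seq} and
$\pi x_k=y_k$. This is clear in the free model. In the graph model choose
$\Lambda>0$ with
\[
 A(y+\Lambda\|y\|h)\geq0\geq A(y-\Lambda\|y\|h)\qquad(y\in H),
\]
and write $x_k=y_k+\xi_kh$. If $\xi_k>\Lambda\|y_k\|$, lower it to
$\Lambda\|y_k\|$. This preserves the second group of inequalities in
\eqref{eq:seq}, and the first group holds because now $Ax_k\geq0$.
Symmetrically, if $\xi_k<-\Lambda\|y_k\|$, raise it to $-\Lambda\|y_k\|$.

Pass to a subsequence with $x_k/\|y_k\|\to x$, so that $\|\pi x\|=1$. Divide
\eqref{eq:seq} by $\|y_k\|$ and use $\ell\leq0\leq u$. In the limit,
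$Ax\geq\ell(\pi x)$ and $\langle a_i,x\rangle\leq u_i(\pi x)$ for $i\in B$.
This contradicts the rank condition.

\medskip\noindent\textbf{Part 2: Necessity of the rank condition.}
\par\nobreak\smallskip
Suppose that $\omega=\pi x$ is a unit vector, $Ax\geq\ell(\omega)$, and
$\langle a_i,x\rangle\leq u_i(\omega)$ for all $i$ in a basis $B$. Take $b=0$
and a generic $c\in\cone(A_B)$, so that $X(b)=0$. The vector
$z=\min\{Ax,u(\omega)\}$ is finite and satisfies
$\ell(\omega)\leq z\leq u(\omega)$. Define
\[
\begin{gathered}
 g(y)=\|y\|\max\{0,\,1-\dist(y,\R_{\geq0}\,\omega)\},\\
 L(y)=-\one+g(y)\min\{z,0\},\qquad U(y)=\one+g(y)\max\{z,0\}.
\end{gathered}
\]
We have $0\leq g(y)\leq\|y\|$. Moreover, $g$ is eventually zero along every
sequence that tends to infinity with limiting direction different from
$\omega$. Therefore every perturbation admissible for $(L,U)$ has growth
$(\ell,u)$.

For $t\geq0$ we have $g(t\omega)=t$, and so
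\[
 A(tx)\geq tz>L(t\omega),\qquad
 \langle a_i,tx\rangle=tz_i<U_i(t\omega)\quad(i\in B).
\]
Thus $tx\in\widehat W$, and $t\mapsto t\omega$ is an escape path. By
Theorem~\ref{thm:escape}, some admissible perturbation is not solvable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The minimum defining $\kappa^*$ is attained. In the free model its domain is
compact, and in the graph model the function being minimized tends to $+\infty$
as $|\langle x,h\rangle|\to\infty$. If $\kappa^*\leq0$, some $x\neq0$ and some
basis $B$ satisfy $A_Jx\geq0$ and $A_Bx\leq0$. The first inequality gives
$Ax\geq0$, so $A_Bx=0$, which is impossible.

The stated bounds describe the perturbations with growth $(\ell,u)$, where
$u_i(\omega)=\kappa|\omega|$ for all $i$, $\ell_j(\omega)=-\kappa|\omega|$ for
$j\in J$, and $\ell_i=-\infty$ for $i\notin J$. By homogeneity, the rank
condition fails exactly when $A_Jx\geq-\kappa\one$ and $A_Bx\leq\kappa\one$ for
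some basis $B$ and some $x$ with $|\pi x|=1$. This means $\kappa\geq\kappa^*$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:homotopy} and~\ref{thm:decide}}
\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{thm:homotopy}]
Since $\tau=0$, a perturbation $r$ is solvable exactly when $v_r$ has a zero.
For admissible $r$ all zeros lie in $W$. Homotopies in this proof take values
in $H\setminus\{0\}$, and a map with empty domain counts as null-homotopic.

Suppose that an admissible $r$ is not solvable. Then $v_r$ has no zeros on the
contractible space $H$, so it is null-homotopic. The perturbations
$(1-t)r^0+tr$ are admissible, so $v_{r^0}$ and $v_r$ are homotopic on
$H\setminus W$. Hence $v_{r^0}$ is null-homotopic there.

Conversely, suppose that $v_{r^0}$ is null-homotopic on the closed set
$H\setminus W$. By Borsuk's theorem its restriction to this set extends to a
map $g:H\to H\setminus\{0\}$. Consider the closed sets
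\[
 K=\{y:\|g(y)-v_{r^0}(y)\|\geq\tfrac12\|g(y)\|\},\qquad
 N=\{y:\|g(y)-v_{r^0}(y)\|\leq\tfrac12\|g(y)\|\}.
\]
They cover $H$, and $K\subseteq W$. On $N$, the straight-line homotopy from $g$
to $v_{r^0}$ avoids zero.

Take $r^1$ from Lemma~\ref{lem:realize} for this $K$. By
Lemma~\ref{lem:flat}(b), the fields of the perturbations $(1-t)r^0+tr^1$,
$0\leq t\leq1$, all have the same zeros, so none of them vanishes on $N$.
Therefore $v_{r^1}|_N$ is homotopic to $g|_N$, and it extends to a map
$f:H\to H\setminus\{0\}$. Lemma~\ref{lem:realize}, applied to $f$ and $z=r^1$,
gives an admissible perturbation that is not solvable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
\leavevmode\par\medskip
\noindent\textbf{Part 1: Generic targets.}\par\nobreak\smallskip
The set $W$ is semialgebraic, and a semialgebraic description of its component
$C$ containing $X(b)$ can be computed~\cite{BPR}. By the curve selection lemma,
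an unbounded semialgebraic set contains a path tending to infinity. So there is
no escape path exactly when $C$ is bounded and $A_{T(x)}$ is pointed for every
$x\in C$. This is a first-order sentence over the reals, hence decidable. To
treat all targets, divide the generic targets into finitely many semialgebraic
classes according to the family $\{S:c\in\cone(A_S)\}$, and test each nonempty
class.

\medskip\noindent\textbf{Part 2: A degenerate target.}\par\nobreak\smallskip
By~\cite[Theorem~1.1(a)]{CKMVW}, the following problem is undecidable for a
fixed triangulated $2$-sphere $Z$: given finite simplicial complexes
$Y\subseteq M$ with $\dim M=4$ and a simplicial map $g:Y\to Z$, decide whether
$g$ extends continuously to $M$. By Steinitz's theorem we may take $Z$ to be
the boundary of a rational convex polytope containing $[-1,1]^3$.

After a barycentric subdivision of $M$, the subcomplex $Y$ is full, and $g$ is
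still affine on simplices. Extend $g$ to a map $G:M\to\R^3$ that is affine on
simplices and vanishes at the vertices outside $Y$. Let $\mu(x)$ be the sum of
the barycentric coordinates of $x$ at the vertices of $Y$. Normalizing these
coordinates defines a retraction $p:\{\mu>0\}\to Y$. Then
$G=\mu\cdot(g\circ p)$ where $\mu>0$, and $G=0$ elsewhere.

We claim that $g$ extends if and only if
\begin{equation}\label{eq:robust}
 \text{some continuous }F:M\to\R^3\setminus\{0\}
 \text{ satisfies }\|F-G\|_\infty<1\text{ on }M.
\end{equation}
Given such an $F$, the straight-line homotopy from $F|_Y$ to $g$ avoids zero,
since $\|g\|_\infty\geq1$ at every point. Borsuk's theorem and radial
projection onto $Z$ then give an extension of $g$.

Conversely, let $\tilde g:M\to Z$ extend $g$. Choose $\delta>0$ with
$\delta\|\zeta\|_\infty<1/2$ for all $\zeta\in Z$. On $\{\mu\geq\delta\}$, the
map $g\circ p=\tilde g\circ p$ is homotopic to $\tilde g$, because $x$ and
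$p(x)$ lie in a common simplex. So it extends from this set to a map
$\hat g:M\to Z$. Put $F=\max\{\mu,\delta\}\,\hat g$. Where $\mu\geq\delta$ we
have $F=G$, and elsewhere both maps have norm less than $1/2$. This proves the
claim.

Embed $M$ in $(1,\infty)^9$ by a map $\iota$ that is affine on simplices and
sends the vertices to distinct points $(k,k^2,\dots,k^9)$, $k=2,3,\dots$.
Identify $M$ with its image under $(G,\iota)$ in $\R^{12}$. On $M$ we then have
$G(x)=(x_1,x_2,x_3)$ and $x_j>1$ for $j\geq4$. Define a semialgebraic corridor
by
\[
 L=-\one,\qquad U_i=1\quad(i\neq4),\qquad U_4(x)=\max\{x_4,1\}+\dist(x,M).
\]
Formulas for it are computable from $(M,Y,g)$. For the given $A,b,c$, a point
$x$ is complementary exactly when
\[
 x_i=r_i(x)\quad(i\leq3),\qquad x_j\geq r_j(x)\quad(j\geq4).
\]
For admissible $r$, the inequalities hold everywhere on $M$. If $g$ does not
extend, then \eqref{eq:robust} fails, so the three equations have a solution in
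$M$. Thus every admissible $r$ is solvable.

If $g$ extends, take $F$ as in \eqref{eq:robust}. By Tietze's theorem, $G-F$
extends to a continuous map $(r_1,r_2,r_3):\R^{12}\to(-1,1)^3$. The solution
set $Q$ of the three equations is closed and disjoint from $M$. Choose a
continuous $\chi:\R^{12}\to[0,1]$ equal to $0$ on $M$ and $1$ on $Q$, and put
\[
 r_4(x)=\chi(x)\bigl(\max\{x_4,1\}+\tfrac12\dist(x,M)\bigr),\qquad
 r_j=0\quad(j\geq5).
\]
Then $r$ is admissible and $r_4(x)>x_4$ on $Q$, so $r$ is not solvable. An
algorithm for our question would therefore decide whether $g$ extends.
\end{proof}

\section{Cooperative games with payoff-dependent claims}\label{sec:games}

We now apply the rank condition to games in which the amount a coalition can
claim depends on the whole proposed payoff vector, including the payoffs of
outsiders. The players are $1,\dots,n$, where $n\geq2$. For a nonempty
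coalition $S\subseteq[n]$, let $\one_S$ be its characteristic vector and write
$x(S)=\langle\one_S,x\rangle$.

\begin{definition}[Game with payoff-dependent claims]
Such a game is a family of continuous functions $r_S:\R^n\to\R$, one for each
nonempty coalition. Coalition $S$ can attain the payoffs in
$E_S=\{x:x(S)\leq r_S(x)\}$, and it \emph{blocks} $x$ if $x(S)<r_S(x)$. The
\emph{core} is the set of unblocked points of $E_{[n]}$.

For a resource vector $c\in\R^n_{\geq0}$, the \emph{fractional core} is the set
of unblocked points $x$ with $c\in\cone\{\one_S:x\in E_S\}$;
compare~\cite{BludovMusin}. The game is \emph{balanced} if
$\one_{[n]}\in\cone\{\one_S:x\in E_S\}$ implies $x\in E_{[n]}$.
\end{definition}

The sets $E_S$ need not be comprehensive or cylindrical.

\begin{theorem}\label{thm:games}
Let $\kappa_+,\kappa_-\geq0$, and consider the games satisfying
\[
 \limsup_{\|x\|\to\infty}\frac{r_S(x)}{\|x\|_\infty}\leq\kappa_+
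 \quad\text{for all }S,\qquad
 \liminf_{\|x\|\to\infty}\frac{r_{\{j\}}(x)}{\|x\|_\infty}\geq-\kappa_-
 \quad\text{for all }j.
\]
All these games have a nonempty fractional core for every resource vector if
and only if
\[
 \kappa_++(n-1)\kappa_-<1.
\]
Under this inequality, every balanced game among them has a nonempty core.
\end{theorem}

\begin{proof}
Use the free model with rows $a_S=\one_S$ and $b=0$. The matrix is pointed, its
cone is $\R^n_{\geq0}$, and the fractional core is the set of complementary
points. The class of games is invariant under adding constants to the claims.
So by Theorem~\ref{thm:growth} we need only examine the rank condition. It says
that, whenever $\|x\|_\infty=1$ and $x\geq-\kappa_-\one$, the vectors $\one_S$
with $x(S)\leq\kappa_+$ do not span $\R^n$.

Suppose that $\kappa_++(n-1)\kappa_-<1$. Then $\kappa_-<1$, so such an $x$ has
a coordinate $x_i=1$. Every coalition containing $i$ has
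$x(S)\geq1-(n-1)\kappa_->\kappa_+$. The vectors in question therefore lie in
$e_i^\perp$, and the rank condition holds.

If the inequality fails, put $\alpha=\min\{\kappa_-,1\}$ and
$x=(1,-\alpha,\dots,-\alpha)$. Then $x(S)\leq\kappa_+$ for
$S=\{2\},\dots,\{n\}$ and for $S=[n]$. The characteristic vectors of these
coalitions span $\R^n$, so the rank condition fails.

Finally, in a balanced game the fractional core for $c=\one_{[n]}$ is contained
in the core.
\end{proof}

In~\cite[Section~6]{Bludov}, a normalized game with non-transferable utility is
represented by claims that are bounded above and vanish for singletons. Scarf's
theorem for these games thus falls under the case $\kappa_+=\kappa_-=0$.

\section{Discussion and conclusion}\label{sec:conclusion}

The sublinearity hypotheses of Theorem~\ref{thm:Bludov} are one way to satisfy
the rank condition, and by Theorem~\ref{thm:growth} that condition cannot be
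weakened. For pointwise bounds around a linear program,
Theorem~\ref{thm:escape} shows that the optimum can be lost in only two ways.
It can be carried to infinity, or it can be carried to a point where the
constraints that may be active are positively dependent. Whenever the corridor
leaves a route for either, some admissible perturbation has no complementary
point.

Two questions remain. The necessity proofs use a continuous section of
$\widehat W$ over $W$, which we constructed in the free and graph models. We do
not know whether Theorem~\ref{thm:escape} holds for perturbations that factor
through other projections. Also, the threshold in Theorem~\ref{thm:games} is
exact for all resource vectors at once, and we have not determined the
threshold for the single vector $\one_{[n]}$.

\end{document}
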